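\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\def\dep{\mathtt{dp}}
\def\hd{\mathtt{hd}}
\def\hole{\bullet}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cT{\mathcal{T}}
\newcommand\inst[1]{\langle{#1}\rangle}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Learning smallest invertible cover grammars from structural data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cover grammar of an unknown context-free grammar has the same structural descriptions up to a depth $\ell$. Marin and Istrate showed how to learn one from structural membership and equivalence queries, in time exponential in the length of the longest production. We give an algorithm, called $LP^\ell$, whose running time is a fixed polynomial in the size of a smallest invertible cover grammar and the size of the counterexamples. The length of productions, the alphabet and $\ell$ are unrestricted. Among invertible cover grammars, the output has at once the fewest nonterminals, the fewest productions and the least size. The algorithm makes at most one failed equivalence query per production, which is optimal for deterministic polynomial-time learners. It stores trees with shared subterms. A variant that makes more equivalence queries stays polynomial when all trees are written out in full.
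\end{abstract}

\section{Introduction}

Learning automata from queries began with Angluin \cite{Ang87}. Sakakibara \cite{Sak90} carried the method over to context-free grammars (CFGs) by letting the learner see the shapes of derivation trees. If only the trees up to some depth $\ell$ matter, one can settle for a grammar that is right on these trees and arbitrary on the others. For words, this is the idea behind the cover automata of C\^ampeanu, S\^antean and Yu \cite{CSY01}, for which Ipate \cite{Ipa12} gave a learning algorithm. For grammars, the problem was posed by Marin and Istrate \cite{MI14}. Their main result is that an algorithm called $LA^\ell$ learns a cover CFG in time polynomial in the number of states of a minimal deterministic cover tree automaton and the size of the counterexamples.

The degree of that polynomial grows with the maximum length $d$ of a production, and $LA^\ell$ can take $2^d$ steps on a grammar with two productions. In the exact learning of tree languages, Drewes and H\"ogberg \cite{DH07} removed the same obstacle by working with partial automata. A cover, however, can be exponentially smaller than the partial automaton for the finite language that it covers (Example~\ref{ex}). One can also regard the deep trees as ``don't care'' inputs. The general learners for that setting \cite{MWS23,LSV26} treat words and call an SMT solver, and the query bounds in \cite{LSV26} are exponential.

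In this paper we make the running time polynomial in the size of the grammar that is produced. Let $n$, $P$ and $g$ be the least number of nonterminals, the least number of productions and the least size of an invertible cover grammar. Let $M$ bound the number of nodes of a counterexample. Our main result (Theorem~\ref{main}) says that the algorithm $LP^\ell$
\begin{itemize}
\item finds a single cover grammar that attains all three minima $n$, $P$, $g$;
\item runs in time polynomial in $g$ and the compressed size of the counterexamples, with a degree that is an absolute constant;
\item makes at most $P$ failed equivalence queries, and its number of membership queries is $O(n^2g\log(d+1)+nP\log M)$.
\end{itemize}
The bound $P$ cannot be lowered by any deterministic polynomial-time learner (Theorem~\ref{lower}). Unless $\mathrm{NP}=\mathrm{RP}$, the parameter $g$ cannot be replaced by the size of a smallest arbitrary cover CFG (Theorem~\ref{dnf}). We also obtain polynomial time and space without compression of trees (Theorem~\ref{explicit}), whereas the space bound in \cite{MI14} is exponential even for $d=2$.

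Several ingredients come from earlier work. Recording only the transitions known to be useful is the idea of \cite{DH07}. Shallowest representatives and comparison on the remaining depth are standard for covers \cite{CSY01,Ipa12,MI14}. Binary search in a counterexample is due to Rivest and Schapire \cite{RS93}, and compressed counterexamples were used by Maru\v{s}i\'c and Worrell \cite{MW15}. Sets of candidate targets come from $L^\#$ \cite{VGRW22}, and replacing a representative by a shorter one appears as an optimisation in \cite{LSV26}. Our contribution is a way of changing representatives that never loses a recorded fact about a transition, together with a consistency test that forces every counterexample to reveal a production.

Section~\ref{prelim} fixes the notation, and Sect.~\ref{earlier} recalls the protocol and $LA^\ell$. We describe $LP^\ell$ in Sect.~\ref{algo} and analyse it in Sect.~\ref{analysis}. Section~\ref{variants} deals with restrictions other than depth and with uncompressed trees, and Sect.~\ref{bounds} with lower bounds. The longer proofs are in the appendix.

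\section{Preliminaries}
\label{prelim}

\subsection*{Trees and contexts}
Let $\Sigma$ be an alphabet of terminals. We consider terms built from the constants in $\Sigma$ and one symbol $\sigma$, which takes any positive number of arguments. The set of such terms with root $\sigma$ is $\cT$, and its elements are called \emph{trees}. We write $\dep(t)$ for the depth of $t$, constants having depth $0$. The \emph{structural descriptions} of an $\epsilon$-free CFG are its derivation trees with all internal nodes relabelled by $\sigma$.

A \emph{context} $C$ is a term with exactly one occurrence of an extra constant $\hole$, the hole. The distance from the root to the hole is $\hd(C)$, and $C[s]$ is the result of putting $s$ in the hole. Thus
\begin{equation}
\label{depth}
\dep(C[s])=\max\{\dep(C),\ \hd(C)+\dep(s)\}.
\end{equation}

Unless stated otherwise, trees are stored and exchanged as directed acyclic graphs in which equal subterms may be shared. The \emph{compressed size} of $t$ is the sum of $a+1$ over its distinct subterms $\sigma(t_1,\ldots,t_a)$. It is at most twice the number of nodes of $t$, and we assume that counterexamples arrive in this form. A symbol takes unit space, and a comparison with $\ell$ takes unit time.

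\subsection*{Partial tree automata and invertible grammars}
An \emph{automaton} $\cA$ has a finite set $Q$ of states, a set of final states, and finitely many rules $\sigma(z_1,\ldots,z_a)\to q$ with $z_i\in Q\cup\Sigma$ and $q\in Q$. No two rules have the same left side. Bottom-up evaluation of a tree $t$ either gets stuck or reaches a state $\cA(t)$, and $t$ is accepted if it reaches a final state. The \emph{size} of $\cA$ is the sum of $a+1$ over its rules.

Reading the rules as productions $q\to z_1\ldots z_a$, and the final states as start symbols, gives a grammar $G(\cA)$ whose structural descriptions are the trees accepted by $\cA$. These are exactly the \emph{invertible} $\epsilon$-free grammars, those in which no two productions have the same right side. We allow several start symbols throughout. A single fresh start symbol can be introduced by at most doubling the size.

\subsection*{Covers}
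A \emph{measure} is a map $\mu:\cT\to\mathbb{N}$ such that, for all trees $s,t$ and contexts $C$,
\begin{equation}
\label{measure}
\mu(s)\leq\mu(C[s]),\qquad\text{and}\qquad \mu(s)\leq\mu(t)\ \Rightarrow\ \mu(C[s])\leq\mu(C[t]).
\end{equation}
Depth is a measure by (\ref{depth}). It is the one of main interest, but Sect.~\ref{variants} needs others. The trees that matter are those of $D=\{t\in\cT\mid\mu(t)\leq\ell\}$. For $t\in D$, let $f(t)=1$ if $t$ is a structural description of the unknown grammar $G_U$, and $f(t)=0$ otherwise.

\begin{definition}[cover]
A \emph{cover CFG} is an $\epsilon$-free CFG whose structural descriptions in $D$ are the trees $t$ with $f(t)=1$. A \emph{cover} is an automaton $\cA$ such that $G(\cA)$ is a cover CFG. We write $n$, $P$ and $g$ for the least number of states, the least number of rules and the least size of a cover.
\end{definition}
Covers exist by the subset construction. The three minima are taken separately. Since a state that is the target of no rule can be deleted, $n\leq P\leq g/2$.

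\section{Learning cover grammars with complete automata}
\label{earlier}
We use the protocol of \cite{MI14}. The learner knows $\ell$ and has two kinds of queries.
\begin{enumerate}
\item A \emph{structural membership query} names a tree $t\in D$ and is answered by $f(t)$.
\item A \emph{structural equivalence query} names a CFG. The teacher answers \emph{yes} if it is a cover CFG. Otherwise the query \emph{fails}, and the teacher returns a tree of $D$ on which the grammar is wrong.
\end{enumerate}
The learner's output must be a grammar that has received the answer \emph{yes}. We denote by $M$, $m$ and $d$ upper bounds on the number of nodes, the compressed size and the arities of the counterexamples. One can take $d\leq m$, and $d$ need not exceed the maximum rank of $\sigma$ in \cite{MI14}.

\subsection*{The $LA^\ell$ algorithm}
$LA^\ell$ constructs a complete automaton with the fewest states that is a cover for $\mu=\dep$. This automaton has $n$ or $n+1$ states, since adding a sink makes a cover complete. The algorithm keeps a set $S$ of trees, and a table with a row for every tree $\sigma(s_1,\ldots,s_a)$ of depth at most $\ell$ with $s_i\in S\cup\Sigma$. The analysis in \cite{MI14} allows one failed equivalence query per state, and bounds the number of table entries by
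\begin{equation}
\label{old}
O\big(n^2d\,(Mn+n^2+|\Sigma|)^d\big).
\end{equation}

\begin{example}
\label{ex}
Let $G_U$ have the productions $\mathtt{S}\to a$ and $\mathtt{S}\to\mathtt{S}^d$, and let $\ell\geq 3$. Then $n=1$, $P=2$ and $g=d+3$. The table of $LA^\ell$ has a row for each of the $2^d$ trees $\sigma(s_1,\ldots,s_d)$ with $s_i\in\{a,\sigma(a)\}$. An automaton that accepts exactly the structural descriptions of depth at most $\ell$ must send descriptions of different depths to different states. Hence it has at least $(\ell-1)^d$ rules, and learning it by the method of \cite{DH07} also takes exponential time.
\end{example}

\section{Learning smallest invertible cover grammars}
\label{algo}
In Sects.~\ref{table} and \ref{closed}, $\mu$ is an arbitrary measure.

\subsection{The observation table}
\label{table}
We use two \emph{auxiliary} constants $\bot$ and $\top$. They behave like a tree that is never accepted and a tree that is accepted only at the root. Put $\mu(\bot)=\mu(\top)=0$ and $f(\top)=1$, and let $f$ be $0$ on every other term that contains an auxiliary constant. These values need no query. A term is \emph{admissible} if it lies in $D$ or contains an auxiliary constant. A context $C$ over $\Sigma$ \emph{separates} $s,t\in\cT\cup\{\bot,\top\}$ if $C[s]$ and $C[t]$ are admissible and $f(C[s])\neq f(C[t])$.

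The learner keeps a set of states $K=\{1,\ldots,k\}$ with \emph{representatives} $r_1,\ldots,r_k\in\cT$. Let $K^+=K\cup\{\bot,\top\}$, $r_\bot=\bot$ and $r_\top=\top$. If a term or context $u$ has leaves in $K^+$, then $\inst{u}$ is obtained by replacing every such leaf $q$ by $r_q$. A \emph{left side} is a term $\pi=\sigma(z_1,\ldots,z_a)$ with $z_i\in K\cup\Sigma$.

\begin{definition}[observation table]
An observation table consists of $K$, the representatives, a finite set $R$ of left sides, and the following data:
\begin{enumerate}
\item for distinct $q,q'\in K^+$, a context $E(q,q')=E(q',q)$ that separates $r_q$ and $r_{q'}$;
\item for each $\pi\in R$, a proper subset $X(\pi)$ of $K^+$ with $\bot\in X(\pi)$, and for each $q\in X(\pi)$ a context $E(\pi,q)$ that separates $\inst{\pi}$ and $r_q$.
\end{enumerate}
The \emph{candidates} of $\pi\in R$ are the elements of $K^+\setminus X(\pi)$.
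\end{definition}
The stored contexts contain no state symbols, so they do not change when a representative does. The trees $r_i$ and $\inst{\pi}$, for $i\in K$ and $\pi\in R$, are separated from $\bot$ and hence lie in $D$ by (\ref{measure}). We record the values $f(r_i)$, and the two values of $f$ that belong to each stored context.

For a left side $\pi\notin R$ put $X(\pi)=\emptyset$. Order $K^+$ by $\bot<1<\cdots<k<\top$, and let $\delta(\pi)$ be the least element of $K^+\setminus X(\pi)$.

\begin{definition}[hypothesis]
The automaton $H$ of the table has the rules $\pi\to\delta(\pi)$ for $\pi\in R$. Its states are the elements of $K$, together with $\top$ if this is the target of a rule. A state $q$ is final if $f(r_q)=1$.
\end{definition}
We extend evaluation to terms $u$ with leaves in $\Sigma\cup K^+$. A leaf evaluates to itself, a left side $\pi$ evaluates to $\delta(\pi)$, and a node with an auxiliary argument evaluates to $\bot$. For $u\notin\Sigma$ this gives $H(u)\in K^+$, and the \emph{verdict} on $u$ is $v(u)=f(r_{H(u)})$. A tree $t$ is accepted by $H$ if and only if $v(t)=1$.

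\begin{lemma}
\label{embed}
The automaton of an observation table has at most $n$ states, at most $P$ rules, and size at most $g$.
\end{lemma}
\begin{proof}
Let $\cB$ be any cover. If a tree $s$ is separated from $\bot$, then $\cB(s)$ is defined. If two such trees are separated, then $\cB$ sends them to different states. Therefore $\varphi(i)=\cB(r_i)$ defines an injection of $K$ into the states of $\cB$. If $\delta(\pi)=\top$, then $\inst{\pi}$ is separated from $\bot$ and from all $r_i$, so $\cB(\inst{\pi})$ is a further state. For every $\pi\in R$ the state $\cB(\inst{\pi})$ is defined, so applying $\varphi$ to the states in $\pi$ gives the left side of a rule of $\cB$. This map from $R$ to the rules of $\cB$ is injective and preserves arities.
\end{proof}

The table grows by one operation, called an \emph{exclusion}. Its input is a left side $\pi$, an element $q\in K^+\setminus X(\pi)$, where $q=\bot$ if $\pi\notin R$, and a context $C$ that separates $\inst{\pi}$ and $r_q$.
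\begin{quote}
$\textsc{Exclude}(\pi,q,C)$: Put $\pi$ in $R$, put $q$ in $X(\pi)$, and set $E(\pi,q):=C$. If now $X(\pi)=K^+$, then \emph{create} the state $k+1$: set $r_{k+1}:=\inst{\pi}$ and $E(k+1,q'):=E(\pi,q')$ for all $q'\in X(\pi)$, and ask for $f(r_{k+1})$.
\end{quote}
The result is again an observation table. A new state starts as a candidate of every element of $R$.

\subsection{Closedness and errors}
\label{closed}
\begin{definition}[closedness]
The table is \emph{closed} if $\mu(r_q)\leq\mu(\inst{\pi})$ for every $\pi\in R$ and every candidate $q$ of $\pi$.
\end{definition}
Suppose this fails for $\pi$ and a candidate $j$. Then $j\in K$, and $y=\inst{\pi}$ satisfies $\mu(y)<\mu(r_j)$. We would like $y$ to become the representative of $j$, but only if every separation in the table survives. To test this we use the \emph{probes}, which are the terms
$$i\quad(i\in K),\qquad E(\pi',q)[\pi']\quad(q\in X(\pi')),\qquad E(\pi',i)[i]\quad(i\in X(\pi')\cap K),$$
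where $\pi'$ ranges over $R$. For each probe $u$, the tree $\inst{u}$ is in $D$ and its value is recorded.
\begin{quote}
$\textsc{Close}(\pi,j)$:

\emph{Case 1: $\pi$ has a candidate $q\neq j$.} Let $C=E(j,q)$ and ask for $f(C[y])$. Call $\textsc{Exclude}(\pi,q',C)$ for the element $q'\in\{j,q\}$ with $f(C[r_{q'}])\neq f(C[y])$.

\emph{Case 2: $j$ is the only candidate of $\pi$.} For each probe $u$, start from $\inst{u}$ and go through the occurrences of $j$ in $u$. At each one, replace the corresponding copy of $r_j$ by $y$ and ask for the value of the resulting tree. If some replacement changes the value, let $C$ be the context around that occurrence, call $\textsc{Exclude}(\pi,j,C)$ and stop. If none does, \emph{lower} $j$: set $r_j:=y$ and $E(j,q):=E(\pi,q)$ for all $q\neq j$.
\end{quote}

\begin{lemma}
\label{close}
$\textsc{Close}$ asks only about trees in $D$, yields an observation table, and performs one exclusion or one lowering. An exclusion in Case~2 creates a state. A lowering leaves $R$, the sets $X(\pi')$ and the values $f(r_q)$ unchanged.
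\end{lemma}

An \emph{error} is a term $u$ with leaves in $\Sigma\cup K$ such that $\inst{u}\in D$ and $v(u)\neq f(\inst{u})$. Counterexamples to $H$ are the errors without state symbols.

\begin{lemma}
\label{refute}
There is a procedure $\textsc{Refute}(u)$ which, given a closed table and an error $u$ with $N$ occurrences of $\sigma$, finds the input of an exclusion with at most $\lceil\log_2N\rceil$ membership queries, and performs that exclusion.
\end{lemma}

\subsection{Similarity and consistency}
From here to the end of Sect.~\ref{analysis}, $\mu=\dep$. A left side may keep several candidates for ever, because it is too deep for the contexts that separate them. We make sure that the choice between them is irrelevant.

A context is \emph{simple} if all its nodes off the path to the hole are leaves from $\Sigma\cup K$.
\begin{definition}[similarity]
For $q,q'\in K^+$ and $1\leq h\leq\ell$, write $q\equiv_hq'$ if $v(Z[q])=v(Z[q'])$ for every simple context $Z$ with $\dep(\inst{Z})\leq\ell$ and $\hd(Z)\leq\ell-h$. Such a context with different verdicts is a \emph{witness} for $q\not\equiv_hq'$.
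\end{definition}
Each $\equiv_h$ is an equivalence relation, and it becomes coarser as $h$ grows.

\begin{lemma}
\label{compute}
Given $q,q'$ and $h$, one can decide $q\equiv_hq'$ without queries, in time polynomial in $g$. If the answer is negative, one obtains a witness of hole depth at most $n$.
\end{lemma}

\begin{definition}[consistency]
The table is \emph{consistent} if
\begin{enumerate}
\item[(C1)] for every $\pi\in R$, any two candidates of $\pi$ are related by $\equiv_{\dep(\inst{\pi})}$, and
\item[(C2)] every $i\in K$ occurs in some element of $R$.
\end{enumerate}
\end{definition}
A closed table that is not consistent is treated as follows.
\begin{quote}
$\textsc{Repair}$: If (C1) fails for $\pi$ and candidates $q,q'$, take the witness $Z$ from Lemma~\ref{compute}, let $C=\inst{Z}$, and find the values of $C[r_q]$, $C[r_{q'}]$ and $C[\inst{\pi}]$. If $Z[q]$ or $Z[q']$ is an error, call $\textsc{Refute}$ on one such error. Otherwise call $\textsc{Exclude}(\pi,q'',C)$ for the element $q''\in\{q,q'\}$ with $f(C[r_{q''}])\neq f(C[\inst{\pi}])$.

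If (C1) holds and (C2) fails for $i$, choose $C\neq\hole$ among $E(i,\bot)$ and $E(i,\top)$, and call $\textsc{Refute}(C[i])$.
\end{quote}

\begin{lemma}
\label{repair}
On a closed table that is not consistent, $\textsc{Repair}$ is well defined, asks only about trees in $D$, and performs one exclusion.
\end{lemma}

\begin{theorem}
\label{stable}
Let the table be closed and consistent. Let $H'$ be obtained from $H$ by giving each $\pi\in R$ an arbitrary candidate as its target, with $\top$ final. Then $H$ and $H'$ accept the same trees of depth at most $\ell$.
\end{theorem}

\subsection*{The $LP^\ell$ algorithm}
The variable $t$ holds the latest counterexample. Its value $f(t)$ is known, being opposite to the verdict of the hypothesis that it refuted.
\begin{tabbing}
\quad\=\quad\=\kill
set $K:=\emptyset$, $R:=\emptyset$, $E(\bot,\top):=\hole$, and leave $t$ undefined\\
{\bf repeat}\\
\>{\bf if} closedness fails for some $\pi$ and $j$ {\bf then} $\textsc{Close}(\pi,j)$\\
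\>{\bf else if} $t$ is defined and is an error {\bf then} $\textsc{Refute}(t)$\\
\>{\bf else if} the table is not consistent {\bf then} $\textsc{Repair}$\\
\>{\bf else}\\
\>\>make a structural equivalence query with $G(H)$\\
\>\>{\bf if} the answer is \emph{yes} {\bf then} output $G(H)$ and halt\\
\>\>{\bf else} let $t$ be the counterexample
\end{tabbing}
By Lemmas~\ref{close}, \ref{refute} and \ref{repair}, the data always form an observation table. Every terminal and every arity that the algorithm uses is copied from a counterexample.

\section{Algorithm analysis}
\label{analysis}
Each pass through the loop performs an exclusion, a lowering or an equivalence query. No exclusion is ever undone. By Lemma~\ref{embed}, $|R|\leq P$ and $|X(\pi)|\leq k+1\leq n+1$. Hence:
\begin{corollary}
\label{count}
A run performs at most $(n+1)P$ exclusions and creates at most $n$ states.
\end{corollary}

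\subsection{Failed closedness checks}
\begin{lemma}
\label{lowerings}
At all times $\dep(r_i)\leq i$. A run performs at most $n(n+1)/2$ creations and lowerings, and Case~2 of $\textsc{Close}$ asks $O(n^2g)$ membership queries in total.
\end{lemma}
\begin{proof}
When state $i$ is created, the arguments of $r_i$ are terminals or representatives of earlier states. So $\dep(r_i)\leq i$ by induction. Each lowering decreases this depth, hence $i$ is lowered at most $i-1$ times.

Let $o_j$ be the number of occurrences of $j$ in the probes. It never decreases. A left side of arity $a$ contributes at most $(n+1)(a+1)$ to $\sum_jo_j$, so $\sum_jo_j\leq n+(n+1)g$ by Lemma~\ref{embed}. One execution of Case~2 for $j$ asks at most $o_j$ queries on probes. It either lowers $j$ or creates a state, so there are at most $2n$ executions for each $j$.
\end{proof}
Every failed equivalence query is followed by a call of $\textsc{Refute}$. Corollary~\ref{count} and Lemma~\ref{lowerings} therefore show that the algorithm terminates.

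\subsection{Failed consistency checks}
By Lemma~\ref{repair}, at most $(n+1)P$ consistency checks fail. They can feed stored contexts back into $\textsc{Refute}$, so the growth of these contexts has to be controlled.
\begin{lemma}
\label{sizes}
All terms and contexts used in a run have shared representations that are constructed in time polynomial in $g$ and $m$. If an error passed to $\textsc{Refute}$ has $N$ occurrences of $\sigma$, then $\log N=O(\log M+n\log(d+1))$.
\end{lemma}

\subsection{Failed structural equivalence queries}
\begin{theorem}
\label{eq}
At most $P$ structural equivalence queries fail.
\end{theorem}
\begin{proof}
Let $H$ and $H'$ be the hypotheses of two consecutive equivalence queries, and suppose that $R$ is the same at both. By (C2), $K$ is the same too. The values $f(r_q)$ have not changed, and the sets of candidates can only have shrunk. By Theorem~\ref{stable}, applied to the earlier table, $H$ and $H'$ agree on $D$. But the counterexample to $H$ is no longer an error when $H'$ is proposed, a contradiction. Thus $R$ grows after every failed query, and $|R|\leq P$.
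\end{proof}

\subsection{Space and time complexity}
\begin{theorem}
\label{main}
$LP^\ell$ outputs $G(H)$ for a cover $H$ with exactly $n$ states, exactly $P$ rules and size exactly $g$. It makes at most $P$ failed structural equivalence queries and
$$O\big(n^2g\log(d+1)+nP\log M\big)$$
structural membership queries. Its time and space are bounded by a polynomial in $g$ and $m$ that does not depend on $d$, $\Sigma$ or $\ell$.
\end{theorem}
\begin{proof}
The last hypothesis is a cover, so it attains the three minima by Lemma~\ref{embed}. Theorem~\ref{eq} bounds the equivalence queries. Case~2 of $\textsc{Close}$ asks $O(n^2g)$ membership queries. Every other membership query belongs to a pass that ends in an exclusion. There are at most $(n+1)P$ such passes, and by Lemmas~\ref{refute} and \ref{sizes} each asks $O(\log M+n\log(d+1))$ queries. Since $P\leq g$, the stated bound follows.

The table holds $O(nP)$ contexts. The number of passes is polynomial in $g$, and each pass takes polynomial time by Lemmas~\ref{compute} and \ref{sizes}.
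\end{proof}
For fixed $d$ we have $g=O((n+|\Sigma|)^d)$. Theorem~\ref{main} then gives back polynomial learnability in the sense of \cite{MI14}, with $O((n^2+n\log M)(n+|\Sigma|)^d)$ membership queries in place of (\ref{old}). On the grammar of Example~\ref{ex}, $LP^\ell$ makes at most two failed equivalence queries and $O(d\log(d+1)+\log M)$ membership queries.

\section{Other measures and uncompressed trees}
\label{variants}
Besides depth, examples of measures are the number of nodes, the length of the yield, and the depth of centre embedding. The last one is the largest number of edges on a path from the root that lead to an argument which is neither the first nor the last. Bounding it leaves infinitely many trees of interest. Let $LP_\mu$ be the algorithm $LP^\ell$ for the measure $\mu$, with the line that calls $\textsc{Repair}$ deleted. We allow $\ell=\infty$.

\begin{theorem}
\label{general}
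Let $\mu$ be a measure that is computable in polynomial time on compressed trees, and let $\mu^*$ bound its values on the counterexamples. Then $LP_\mu$ finds a cover with $n$ states, $P$ rules and size $g$, in time polynomial in $g$, $m$ and $\mu^*$. At most $(n+1)P$ equivalence queries fail. If $\mu$ is the number of nodes, then every membership query has at most $(n+2)M$ nodes.
\end{theorem}

For $\mu=\dep$, a shallowest representative can have exponentially many nodes. The last part of Theorem~\ref{general} lets us avoid showing such trees to the teacher.

\begin{theorem}
\label{explicit}
Let $\mu=\dep$, and suppose that all trees exchanged with the teacher are written out in full. A cover with $n$ states, $P$ rules and size $g$ can be learned in time and space bounded by a polynomial in $g$ and $M$ that does not depend on $d$, $\Sigma$ or $\ell$.
\end{theorem}
The proof first learns a language in which every node is marked with its distance from the root. The learner of \cite{DH07} could also be run on that language. This step alone gives a cover CFG which need not be invertible, and whose size is bounded only by $O(\ell g)$.

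\section{Lower bounds}
\label{bounds}
$LA^\ell$ makes only one failed equivalence query per state. The next theorem shows that this economy forces exponential time, and that the bound in Theorem~\ref{eq} is exact.

\begin{theorem}
\label{lower}
Let $\ell\geq 1$ and $1\leq c\leq 2^{d-1}$. For a set $W$ of $c$ words from $\{0,1\}^d$, let $G_W$ have the productions $\mathtt{S}\to w$ for $w\in W$. Thus $n=1$, $P=c$ and $g=c(d+1)$. For every deterministic learner there are such a set $W$ and a teacher for $G_W$, whose counterexamples have $d+1$ nodes, that force either $P$ failed equivalence queries or more than $2^d-2P$ membership queries.
\end{theorem}

Invertibility is also needed. Feldman \cite{Fel09} proved that, unless $\mathrm{NP}=\mathrm{RP}$, DNF formulas cannot be PAC learned in polynomial time with DNF hypotheses, even with membership queries. This has the following consequence.

\begin{theorem}
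\label{dnf}
Unless $\mathrm{NP}=\mathrm{RP}$, no learner finds a cover CFG in time polynomial in $M$ and the size of $G_U$, even when $\ell=2$, $|\Sigma|=2$ and $n\leq 3$.
\end{theorem}

\section{Conclusions}
A smallest invertible cover grammar can be learned in time polynomial in its own size and the size of the counterexamples, with an optimal number of equivalence queries. The method rests on two properties of the table. Every hypothesis is certified to be no larger than any cover, and this certificate survives the passage to shallower representatives.

We have not shown that the number of membership queries is optimal. We also do not know whether $P$ failed equivalence queries suffice for a polynomial-time learner that must write trees out in full.

\newpage
\appendix
\section*{Appendix}

\section{Proof of Lemma \ref{close}}
Since $\mu(y)<\mu(r_j)$, replacing an occurrence of $r_j$ by $y$ in a tree of $D$ gives a tree of $D$, by (\ref{measure}). So all the queries are legal.

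In Case~1, $f(C[r_j])\neq f(C[r_q])$. Exactly one of these values differs from $f(C[y])$, and the call of $\textsc{Exclude}$ is valid.

In Case~2, a change of value means that $C[r_j],C[y]\in D$ and $f(C[r_j])\neq f(C[y])$. The table has not yet been modified, so $y$ is still $\inst{\pi}$ and the call of $\textsc{Exclude}$ is valid. It removes the only candidate of $\pi$, and hence creates a state.

Suppose that no value changes. Then for every probe $u$, the tree $\inst{u}$ formed with the new representative lies in $D$ and has its old value. Thus $f(r_j)$ is unchanged, and every $E(\pi',q)$ still separates $\inst{\pi'}$ and $r_q$. Every $q\neq j$ belongs to $X(\pi)$, so by the definition of the old table $E(\pi,q)$ separates $y$ and $r_q$. It can therefore serve as $E(j,q)$. The contexts $E(q,q')$ with $q,q'\neq j$ are not affected.

\section{Proof of Lemma \ref{refute}}
\label{apprefute}
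A single state is not an error, so $N\geq1$. Evaluate the occurrences of $\sigma$ in $u$ one at a time, in postorder. This gives terms $u_0=u,u_1,\ldots,u_N=H(u)$. If $u_{i-1}$ contains an auxiliary constant, so does $u_i$. If $u_i$ contains none, then it comes from $u_{i-1}$ by replacing some $\pi\in R$ by $\delta(\pi)\in K$. Closedness and (\ref{measure}) then give
\begin{equation}
\label{descent}
\mu(\inst{u_i})\leq\mu(\inst{u_{i-1}})\leq\cdots\leq\mu(\inst{u})\leq\ell.
\end{equation}
Hence every $\inst{u_i}$ is admissible. As $f(\inst{u_0})\neq v(u)=f(\inst{u_N})$, binary search finds an index $i$ with $f(\inst{u_{i-1}})\neq f(\inst{u_i})$ in at most $\lceil\log_2N\rceil$ queries.

The term $u_{i-1}$ has no auxiliary constant. Otherwise both $u_{i-1}$ and $u_i$ would contain one, neither would be the term $\top$, and both values would be $0$. So $u_{i-1}=U[\pi]$ and $u_i=U[\delta(\pi)]$, where $\pi$ is a left side and $U$ is a context over $\Sigma\cup K$. The context $\inst{U}$ separates $\inst{\pi}$ and $r_{\delta(\pi)}$. We have $\delta(\pi)\notin X(\pi)$, and $\delta(\pi)=\bot$ if $\pi\notin R$. The procedure ends with $\textsc{Exclude}(\pi,\delta(\pi),\inst{U})$.

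\section{Proof of Lemma \ref{compute}}
We refine partitions, as in Moore's minimisation algorithm. First, $q\equiv_\ell q'$ if and only if $f(r_q)=f(r_{q'})$. For $1\leq h<\ell$, let $\mathcal{Y}_h$ be the set of simple contexts $Y$ with $\hd(Y)=1$ and $\dep(\inst{Y})\leq h+1$. We claim that $q\equiv_hq'$ if and only if
\begin{equation}
\label{rec}
q\equiv_{h+1}q'\quad\text{and}\quad H(Y[q])\equiv_{h+1}H(Y[q'])\ \text{ for all }Y\in\mathcal{Y}_h.
\end{equation}
Indeed, if $Z$ is one of the contexts that define $\equiv_{h+1}$ and $Y\in\mathcal{Y}_h$, then $Z[Y]$ is one of those that define $\equiv_h$, by (\ref{depth}). Conversely, a context used for $\equiv_h$ but not for $\equiv_{h+1}$ has hole depth exactly $\ell-h$. Splitting off the parent of its hole writes it as $Z[Y]$ with $Z$ and $Y$ as above, again by (\ref{depth}).

Unless $Y$ comes from an element of $R$ by replacing one argument with $\hole$, we have $H(Y[q])=\bot$ for all $q$. So at most $g$ contexts $Y$ need to be examined in (\ref{rec}), and $\equiv_h$ is computed from $\equiv_{h+1}$ in polynomial time. A pair that is newly split by $Y$ gets the witness $Z[Y]$, where $Z$ is the witness for $H(Y[q])$ and $H(Y[q'])$.

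If $\equiv_h$ equals $\equiv_{h+1}$, then (\ref{rec}) and $\mathcal{Y}_{h-1}\subseteq\mathcal{Y}_h$ show that $\equiv_{h-1}$ equals $\equiv_h$, and so on. The relation $\equiv_\ell$ has two classes and $|K^+|=k+2$. Hence the sequence is constant after at most $k\leq n$ steps, and all witnesses have hole depth at most $n$.

\section{Proof of Lemma \ref{repair}}
Suppose that (C1) fails, and let $h=\dep(\inst{\pi})$. Then $\dep(C)\leq\ell$ and $\hd(C)\leq\ell-h$, and closedness gives $\dep(r_q),\dep(r_{q'})\leq h$. By (\ref{depth}), the three terms examined are admissible. Candidates differ from $\bot$, and $f(C[\top])=v(Z[\top])$ because both sides are $1$ exactly when $Z=\hole$. So if neither $Z[q]$ nor $Z[q']$ is an error, then
$$f(C[r_q])=v(Z[q])\neq v(Z[q'])=f(C[r_{q'}]).$$
In this case $q''$ exists and the exclusion is valid. Otherwise Lemma~\ref{refute} applies.

Suppose that (C2) fails for $i$. The context $\hole$ cannot separate $r_i$ from both $\bot$ and $\top$, so $C$ can be chosen. Since $C\neq\hole$, we have $f(C[\bot])=f(C[\top])=0$. Therefore $C[r_i]\in D$ and $f(C[r_i])=1$. On the other hand $i$ occurs in no element of $R$, so $H(C[i])=\bot$. Thus $C[i]$ is an error, and Lemma~\ref{refute} applies.

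\section{Proof of Theorem \ref{stable}}
Define evaluation in $H'$ as in $H$. Verdicts and the relations $\equiv_h$ refer to $H$. By closedness and induction on the tree $s$, the representatives of $H(s)$ and $H'(s)$ have depth at most $\dep(s)$. We prove by induction that
$$H'(s)\equiv_hH(s)\quad\text{for every tree $s$ of depth }h\leq\ell.$$
The theorem follows by using the context $\hole$.

Let $s=\sigma(s_1,\ldots,s_a)$, $z_i=H(s_i)$ and $z'_i=H'(s_i)$. Fix a simple context $Z$ with $\dep(\inst{Z})\leq\ell$ and $\hd(Z)\leq\ell-h$, and put
$$Z_i=Z[\sigma(z'_1,\ldots,z'_{i-1},\hole,z_{i+1},\ldots,z_a)].$$
We claim that $v(Z_i[z_i])=v(Z_i[z'_i])$. If $s_i$ is a terminal, then $z_i=z'_i$. If $Z_i$ contains an auxiliary constant, both verdicts are $0$. In the remaining case $Z_i$ is simple. The arguments next to its hole are terminals or have representatives of depth at most $h-1$, so $\dep(\inst{Z_i})\leq\ell$. Also $\hd(Z_i)\leq\ell-h+1\leq\ell-\dep(s_i)$. The claim now follows from the induction hypothesis for $s_i$.

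Let $\pi=\sigma(z'_1,\ldots,z'_a)$. Chaining the $a$ equalities, for every $Z$, gives $H(s)\equiv_hH(\pi)$. If $\pi\notin R$, then $H(\pi)=\bot=H'(s)$. If $\pi\in R$, then $H(\pi)$ and $H'(s)$ are candidates of $\pi$ and $\dep(\inst{\pi})\leq h$. So $H(\pi)\equiv_hH'(s)$ by (C1).

\section{Proof of Lemma \ref{sizes}}
\label{appsizes}
Call a term \emph{basic} if it is a subterm of a counterexample or of a present or past representative. By Lemma~\ref{lowerings}, a basic term has depth at most $b=\max\{m,n\}$ and at most $B=\max\{M,(d+1)^n\}$ nodes. All basic terms are kept in one graph. Each of the at most $P$ counterexamples adds at most $m$ to its size, and each creation or lowering adds one node with at most $d\leq m$ arguments.

An occurrence of $\sigma$ in a context is \emph{fresh} if the subterm rooted there is not basic. In particular, all ancestors of the hole are fresh. The \emph{weight} of a context is its number of fresh occurrences. A context of weight $w$ takes space $O(w(d+1))$ on top of the graph, and has at most $w(1+dB)$ occurrences of $\sigma$.

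Cut the run into phases after each creation and each lowering. There are $O(n^2)$ phases, and the contexts $E(q,q')$ stay fixed within a phase. A newly stored context is a copy of a stored one, or arises in one of three ways.
\begin{enumerate}
\item It is $\inst{Z}$ for a witness $Z$, or is produced by $\textsc{Refute}(Z[q])$ or $\textsc{Refute}(t)$. Only the ancestors of its hole are fresh, so its weight is at most $b$.
\item It is produced by $\textsc{Refute}(C[i])$, where $C$ is some $E(q,q')$. It has the form $\inst{U}$ of Appendix~\ref{apprefute}. The substituted representatives are basic. As evaluation is in postorder, each occurrence of $\sigma$ in $U$ either is an ancestor of the hole or has no evaluated node below it. An occurrence of the second kind is fresh only if it was fresh in $C$. Those of the first kind that were not fresh in $C$ lie on one path of a basic term. So the weight exceeds that of $C$ by at most $b$.
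\item It is produced in Case~2 of $\textsc{Close}$, which ends the phase and makes $y$ basic. It is $\hole$, or a stored context extended by at most one node, whose other arguments are basic.
\end{enumerate}
The largest weight therefore grows by at most $b+1$ per phase, and is always $O(n^2b)$. The errors passed to $\textsc{Refute}$ are the terms $t$, $Z[q]$ and $C[i]$ above. They satisfy $N=O(n^2b\,dB)$, and the bound on $\log N$ follows because $m\leq2M$.

The trees asked in $\textsc{Close}$ and $\textsc{Repair}$ are these contexts filled with a basic term, or with one node whose arguments are basic. It remains to construct the terms $u_i$ of the binary search. Compute the number of occurrences of $\sigma$ below each node of the graph of $u$; these numbers have polynomially many bits. Use them to walk from the root to the $i$-th occurrence in postorder. Copy that path, and replace the subterm reached and the arguments to the left of the path by their values under $H$. This takes polynomial time.

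\section{Proof of Theorem \ref{general}}
Lemmas~\ref{embed}, \ref{close} and \ref{refute}, and hence Corollary~\ref{count}, hold for every measure. Each failed equivalence query is followed by an exclusion, so at most $(n+1)P$ of them fail.

A left side $\pi$ enters $R$ only in $\textsc{Refute}(t)$. At that moment $\inst{\pi}$ is a subterm of some $\inst{u_{i-1}}$, so $\mu(\inst{\pi})\leq\mu(t)\leq\mu^*$ by (\ref{measure}) and (\ref{descent}). Lowerings do not increase $\mu(\inst{\pi})$. Thus every state is created with a representative of measure at most $\mu^*$, and is lowered at most $\mu^*$ times. The algorithm halts after polynomially many passes, and Lemma~\ref{embed} gives the three minima.

A stored context is $\hole$, is produced by $\textsc{Refute}(t)$, is a copy of a stored context, or extends one by a single node in Case~2 of $\textsc{Close}$. The last event creates a state, so it happens at most $n$ times. In the terminology of Appendix~\ref{appsizes}, all weights are at most $m+n$ and the graph of basic terms has polynomial size. Each pass therefore takes polynomial time.

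Let $\mu$ be the number of nodes, so that $\mu^*\leq M$. By (\ref{descent}), the queries and contexts of $\textsc{Refute}(t)$ have at most $M$ nodes. So do the representatives and the trees $\inst{\pi'}$ for $\pi'\in R$, also after some copies of $r_j$ are replaced by $y$. Each extension adds at most $M$ nodes to a context, so stored contexts have at most $(n+1)M$ nodes. All remaining queries are stored contexts filled with a tree of at most $M$ nodes.

\section{Proof of Theorem \ref{explicit}}
Take new terminals $\#_0,\#_1,\ldots$, called markers. For a tree $t$, let $t^\#$ be obtained by giving each occurrence of $\sigma$ at distance $j$ from the root an additional first argument $\#_j$. This at most doubles the number of nodes. Let $L=\{t^\#\mid t\in D,\ f(t)=1\}$.

\emph{First stage.} Run $LP_\mu$ on the language $L$, with the number of nodes as measure and with the bound $\infty$. A membership query of the form $t^\#$ with $t\in D$ is answered by asking the teacher about $t$. All others have the answer $0$.

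Given a hypothesis $H$, form a CFG with nonterminals $(q,j)$ as follows. Each rule $\sigma(\#_j,z_1,\ldots,z_a)\to q$ in which $a\geq1$ and no $z_i$ is a marker gives a production $(q,j)\to z'_1\ldots z'_a$. Here $z'_i=(z_i,j+1)$ if $z_i$ is a state, and $z'_i=z_i$ otherwise. The start symbols are the pairs $(q,0)$ with $q$ final. A tree $t$ is a structural description of this grammar if and only if $H$ accepts $t^\#$. Submit the grammar to the teacher. If a counterexample $t$ comes back, then $t^\#$ is a counterexample to $H$. The stage ends when the teacher accepts a grammar $G_1$.

Let $h=\min\{\ell,M\}$. Counterexamples have depth at most $h$, so only the markers $\#_j$ with $j<h$ occur in this stage. Consequently all answers before the final \emph{yes} are also correct for $L_h=\{t^\#\in L\mid\dep(t)\leq h\}$. Take a cover of size $g$. For each of its rules $\sigma(z_1,\ldots,z_a)\to q$ and each $j<h$, form the rule $\sigma(\#_j,z'_1,\ldots,z'_a)\to(q,j)$. Declare $(q,0)$ final when $q$ is final. This automaton accepts exactly $L_h$ and has size at most $2hg$. By Theorem~\ref{general}, the first stage takes time polynomial in $g$ and $M$, and its queries have polynomially many nodes.

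\emph{Second stage.} Run $LP^\ell$ on the original problem. Pass its equivalence queries to the teacher and compress the counterexamples. Answer its membership queries from $G_1$, which is a cover CFG. To do so, compute bottom-up, for each node of the compressed query, the set of nonterminals of $G_1$ that derive its subterm. This takes polynomial time and expands no tree. Theorem~\ref{main} completes the proof.

\section{Proof of Theorem \ref{lower}}
Identify a word $w\in\{0,1\}^d$ with the tree $\sigma(w_1,\ldots,w_d)$. The teacher keeps disjoint sets $W_1$ and $W_0$ of words, both initially empty. It answers $1$ to a membership query exactly when the query is in $W_1$, and puts any other queried word in $W_0$. On an equivalence query it returns a word $w\notin W_0\cup W_1$. It puts $w$ in $W_0$ if the hypothesis has $w$ as a structural description, and in $W_1$ otherwise.

Follow this strategy until $c$ equivalence queries have failed, or until the learner asks membership query number $2^d-2c+1$. Up to that point $|W_0\cup W_1|\leq2^d-c$, so an unused word is always available. At that point $|W_1|\leq c$ and $|W_0|\leq2^d-c$. Hence there is a set $W\supseteq W_1$ of $c$ words that is disjoint from $W_0$, and all the answers given are correct for $G_W$.

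\section{Proof of Theorem \ref{dnf}}
For $x\in\{0,1\}^d$ let $t_x=\sigma(\sigma(x_1),\ldots,\sigma(x_d))$. Given a DNF formula $\phi$ on $d$ variables, let $G_U$ have the productions $A_0\to0$, $A_1\to1$, $A_*\to0$ and $A_*\to1$. For each satisfiable term of $\phi$, add $\mathtt{S}\to Y_1\ldots Y_d$, where $Y_i$ is $A_1$, $A_0$ or $A_*$ according as the $i$-th variable is positive, negative or absent in the term. The structural descriptions of $G_U$ are the trees $t_x$ with $\phi(x)=1$. They have depth $2$, and three states suffice for a cover.

Conversely, for any CFG, the assignments $x$ such that $t_x$ is a structural description are described by a DNF formula computable in polynomial time. Indeed, each production that rewrites a start symbol to nonterminals $Y_1\ldots Y_d$ contributes the product of the sets $\{a\in\{0,1\}\mid Y_i\to a\text{ is a production}\}$. This product is empty or is described by one term.

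Suppose that a learner as in the statement exists. Answer its membership query on $t_x$ by asking for $\phi(x)$, and answer $0$ on all other trees. Replace equivalence queries by random sampling, as in \cite{Ang88}. If a sampled $x$ is misclassified, return $t_x$; if none is, stop and output the DNF formula of the hypothesis. With $\lceil\varepsilon^{-1}\ln(2^i/\eta)\rceil$ samples at the $i$-th query, the output has error greater than $\varepsilon$ with probability at most $\eta$. This is a polynomial-time PAC learner for DNF formulas with membership queries and DNF hypotheses, so $\mathrm{NP}=\mathrm{RP}$ by \cite{Fel09}.

\end{document}
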